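# SPARSE REPRESENTATIONS IN ARBITRARY BASES BEYOND THE COHERENCE BOUND: COUNTING THE LOST SIGN PATTERNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let A be a real matrix whose columns have unit norm and mutual inner products at most M in absolute value. Fuchs proved that a linear and a quadratic program both recover X from b = AX when X has p < (1+1/M)/2 nonzero components. We extend this result to all p < 1+1/M by counting, on an arbitrary fixed support, the sign patterns for which recovery can fail. Their proportion is at most 4 exp(−(1+1/M−p)²/2p), whatever the size of A. When M = 1/(2k−1) with k a sufficiently large integer, and k ≤ p ≤ 2k−1, we obtain the exact worst case: at most $2\sum_{i\le p-k}\binom pi$ patterns are lost, and the regular simplex loses exactly that many.

**Keywords:** Sparse representations, linear programming, quadratic programming, coherence, sign patterns.

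## 1. INTRODUCTION

Let A be a real (n, m) matrix with columns $a_j$ of unit Euclidean norm. Let $M\in(0,1]$ be such that $|a_i^Ta_j|\le M$ for $i\ne j$, and put $N=1+1/M$. A vector $X_0$ with p nonzero components is to be retrieved from $b=AX_0$ by solving

$$\min_X \|X\|_1\quad\text{subject to}\quad AX=b \tag{LP}$$

or

$$\min_X\ \tfrac12\|AX-b\|_2^2+h\|X\|_1,\qquad h>0. \tag{QP}$$

It is shown in (Fuchs, 2003, 2004) that if

$$p<N/2, \tag{1}$$

then $X_0$ is the unique solution of (LP), and the solution of (QP) has the support and signs of $X_0$ for small h. For (LP), see also (Donoho and Elad, 2003) and (Gribonval and Nielsen, 2003). The constant in (1) cannot be improved, and the inequality has to be strict (Cai et al., 2010).

Later results go past (1) in two ways. The first uses more information on A, such as its cumulative coherence (Tropp, 2004) or a splitting into two less coherent parts (Kuppinger et al., 2012). The second gives up a small proportion of the signals, by drawing the signs and often the support at random (Tropp, 2008), (Candès and Plan, 2009).

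The closest work is that of Tropp on a fixed support with random signs; see also (Foucart and Rauhut, 2013). It applies Hoeffding's inequality to each column outside the support. When only M is known and p < N, this bounds the proportion of failures by

$$2(m-p)\exp\big(-(N-p)^2/2p\big). \tag{2}$$

The bound deteriorates with the number of columns and is void for large m. We show that the dependence on m can be removed, and we determine the worst case.

Fix a support S of size p. Let $\bar A$ be the matrix of the associated columns and $G=\bar A^T\bar A$. We say that a pattern $s\in\{\pm1\}^p$ is *recovered* if the following holds for every $X_0$ with support S and signs s.

**(a)** $X_0$ is the unique solution of (LP).

**(b)** For every h > 0, (QP) has a unique solution $X^*$. It vanishes outside S, and for $i\in S$,
$$0\le s_ix_i^*<|x_{0,i}|,\qquad |x_i^*-x_{0,i}|<2h/(1+M).$$

In particular $X^*$ has the right support and signs as soon as $h\le\frac12(1+M)\min_{i\in S}|x_{0,i}|$. A pattern that is not recovered is *lost*. When G is invertible we put

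$$\kappa(s)=M\,s^TG^{-1}s.$$

**Theorem 1.** *Let $\bar A$ have independent columns. Every pattern with κ(s) < 1 is recovered. Conversely, after adding zero rows, $\bar A$ can be completed into a matrix with unit columns and the same bound M in which (a) fails for every pattern with κ(s) ≥ 1.*

**Theorem 2.** *Let p < N. For every A and every support of size p, the proportion of lost patterns is at most*
$$4\exp\big(-(N-p)^2/2p\big).$$
*It is zero if p < N/2.*

Write $V(p,r)=\sum_{i=0}^r\binom pi$. Our main result is the following.

**Theorem 3.** *Let k and p be integers with $k\le p\le 2k-1$, let $r=p-k$, and suppose $M\le1/(2k-1)$. Assume that $k\ge k_0$, where $k_0$ is an absolute constant, or else that*
$$5r<k\quad\text{and}\quad 12r^3<k(k-4r). \tag{3}$$
*Then, for every A and every support of size p, at most $2V(p,r)$ patterns are lost.*

*If the columns of A are the 2k vertices of a regular simplex in $\mathbb R^{2k-1}$, then $M=1/(2k-1)$ is a valid bound, and (a) fails for exactly $2V(p,r)$ patterns on every support of size p.*

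For M = 1/(2k−1), condition (1) says that nothing is lost when p < k. Theorem 3 continues this statement for large k. The worst-case number of lost patterns is 2 for p = k, it is 2(1+p) for p = k+1, and it reaches $2^p$ at p = 2k−1. The simplex was the known counterexample at the threshold, and it turns out to be extremal throughout this range.

The results concern the worst support of the worst matrix. They do not replace those of (Tropp, 2008), which allow larger p when the support is random or known to be well conditioned.

## 2. OPTIMALITY CONDITIONS FOR (QP)

We use the conditions given in (Fuchs, 2003). A vector $X^*$ minimizes (QP) if and only if

$$a_j^T(b-AX^*)=h\,\mathrm{sign}\,x_j^*\quad\text{when }x_j^*\ne0, \tag{NSC$_1$}$$
$$|a_j^T(b-AX^*)|\le h\quad\text{when }x_j^*=0. \tag{NSC$_2$}$$

The quadratic term is strictly convex in AX, so all minimizers have the same residual. Suppose that $|a_j^T(b-AX^*)|<h$ for every $j\notin S$. Then all minimizers vanish outside S, and the minimizer is unique if $\bar A$ has independent columns.

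The other ingredient taken from that paper is the vector $d_0=\bar AG^{-1}s$ and the *separability condition*

$$|a_j^Td_0|<1\qquad\text{for all }j\notin S. \tag{4}$$

With independent columns, (4) implies (a). Indeed $\bar A^Td_0=s$, so every feasible X satisfies $\|X\|_1\ge d_0^TAX=\|X_0\|_1$. Equality forces X to vanish outside S, and then $X=X_0$.

## 3. THE SEPARABILITY CONDITION

Condition (4) involves every column of A. We replace it by a condition on the length of $d_0$ alone, since $\kappa(s)=M\|d_0\|_2^2$. This proves the first half of Theorem 1. That (QP) selects no wrong column for any h is known under conditions that hold for all signs at once (Tropp, 2006), (Donoho and Tsaig, 2008).

Define K by

$$G=(1+M)I-MK=M(NI-K). \tag{5}$$

The matrix K is symmetric, with $K_{ii}=1$ and $|K_{ij}|\le1$.

Suppose $\kappa=\kappa(s)<1$. Changing the signs of some columns, we may assume $s=\mathbf 1$. Let x > 0 collect the nonzero components of $X_0$, and let y minimize

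$$\tfrac12y^TGy-h\mathbf 1^Ty\qquad\text{over }\ 0\le y\le x.$$

All multiples τy with 0 ≤ τ ≤ 1 are feasible, so $y^TGy\le h\mathbf 1^Ty$. By Cauchy–Schwarz,
$$(\mathbf 1^Ty)^2\le(\mathbf 1^TG^{-1}\mathbf 1)(y^TGy).$$
Hence $M\|y\|_1\le\kappa h<h$, and (5) gives

$$|(Gy)_i-(1+M)y_i|<h\quad(i\in S),\qquad |a_j^T\bar Ay|<h\quad(j\notin S). \tag{6}$$

If $y_i=0$, then $(Gy)_i<h$ and increasing $y_i$ would lower the criterion. So $y_i>0$ for all i. Optimality now gives $(Gy)_i\le h$, with equality when $y_i<x_i$. From (6) we also get $(Gy)_i>-h$ and $(1+M)y_i<2h$.

Let $X^*$ equal x − y on S and zero elsewhere. Its residual is $\bar Ay$. It therefore satisfies (NSC₁) and (NSC₂), the latter strictly outside S. This proves (b).

For small h we have y < x. Then $Gy=h\mathbf 1$, so $\bar Ay=hd_0$, and (6) gives (4). This proves (a).

## 4. THE SPARSITY CONDITION

From now on p < N. Let λ be the largest eigenvalue of K. We have 1 ≤ λ ≤ p, so G is invertible. Put

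$$t=N-p,\qquad \Delta=p-\lambda,\qquad Q=K(NI-K)^{-1}=N(NI-K)^{-1}-I.$$

By (5), $\kappa(s)=s^T(NI-K)^{-1}s=(p+s^TQs)/N$. Every lost pattern thus belongs to

$$\mathcal F=\{s:\kappa(s)\ge1\}=\{s:s^TQs\ge t\}.$$

Note that $\mathcal F=-\mathcal F$. We write P for the uniform probability on $\{\pm1\}^p$.

We have the identity

$$Q=\tfrac1NK+\tfrac1NK(NI-K)^{-1}K. \tag{7}$$

The columns of K have squared norm at most p, and $\|(NI-K)^{-1}\|=1/(t+\Delta)$. Hence

$$|Q_{ij}|\le\frac1N\Big(1+\frac p{t+\Delta}\Big)=\frac1{t'},\qquad t'=t+\frac{p\Delta}{N+\Delta}\ge t. \tag{8}$$

If p < N/2, then t > p and $s^TQs\le p^2/t<t$. So $\mathcal F$ is empty, which gives back the result under (1).

For larger p we use a standard comparison of moments. Let
$$J(\theta)=\tfrac{1+\theta}2\log(1+\theta)+\tfrac{1-\theta}2\log(1-\theta).$$
It satisfies $J'(\theta)\ge\theta$, and $J(\theta)=u\theta-\log\cosh u$ when $\tanh u=\theta$.

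**Lemma 1.** *If $|B_{ij}|\le1$ and $0<\tau\le p$, then $P(s^TBs\ge\tau^2)\le4e^{-pJ(\tau/p)}$. For τ > p this probability is zero.*

*Proof.* Every monomial in s has expectation 0 or 1, so $E(s^TBs)^j\le E(\sum_i s_i)^{2j}$ for all j ≥ 0. For u > 0 consider
$$f(y)=1+\sum_{j\ge0}\frac{u^{2j}y^j}{(2j)!}.$$
It equals $1+\cosh(u\sqrt y)$ for y ≥ 0 and $1+\cos(u\sqrt{-y})$ for y < 0. So f is nonnegative, and $f(y)\ge e^{u\tau}/2$ for $y\ge\tau^2$.

The moment comparison gives $Ef(s^TBs)\le1+\cosh^pu\le2\cosh^pu$. For τ < p, apply Markov's inequality with $\tanh u=\tau/p$. The case τ = p follows by taking a limit, and the last assertion holds because $s^TBs\le p^2$. ∎

Let t ≤ p, and apply the lemma with $B=t'Q$ and $\tau^2=tt'$. If τ ≤ p, then $pJ(\tau/p)-pJ(t/p)\ge(\tau^2-t^2)/2p$. In all cases, therefore,

$$P(\mathcal F)\le4\exp\Big(-pJ(t/p)-\frac{t(t'-t)}{2p}\Big). \tag{9}$$

Since $pJ(t/p)\ge t^2/2p$, Theorem 2 follows.

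**Remark.** Suppose the inner products inside S are bounded by some $M_o\in(0,M]$. Put $t_o=1+1/M_o-p$ and $t_1=(1+M_o)/M-p$, and assume $t_1>0$. Form Q with $M_o$ in place of M. Then κ(s) ≥ 1 reads $s^TQs\ge t_1$, and $|Q_{ij}|\le1/t_o$. By Lemma 1 the proportion of lost patterns is at most $4\exp(-t_ot_1/2p)$. It is zero when $t_ot_1>p^2$, that is when $p<(1+M_o)/(M+M_o)$. This is the refined condition of (Fuchs, 2003).

## 5. THE NUMBER OF LOST PATTERNS

We now prove the upper bound of Theorem 3, in the form $|\mathcal F|\le2V(p,r)$. Increasing M only enlarges $\mathcal F$, so we take N = 2k. Then
$$p=k+r,\qquad t=k-r=p-2r.$$
For t = 1 the bound equals $2^p$, so we assume t ≥ 2.

We use the theorem of (Kleitman, 1966), as stated in (Huang et al., 2018, Theorem 1.1):

*A subset of $\{\pm1\}^p$ of Hamming diameter at most δ < p has at most $V(p,j)$ elements if δ = 2j, and at most $2V(p-1,j)$ elements if δ = 2j+1.*

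### 5.1 Near the threshold

Assume (3). For a pattern s, let $H^s$ be the matrix with entries $(1+s_is_jK_{ij})/2\in[0,1]$. It is similar to $(K+ss^T)/2$. Now κ(s) < 1 holds exactly when $NI-K-ss^T$ is positive definite. So $s\in\mathcal F$ if and only if the largest eigenvalue of $H^s$ is at least k.

Let $s,s'\in\mathcal F$ differ on a set D of size δ ≤ p/2. We claim that δ ≤ 2r. Suppose on the contrary that δ ≥ 2r+1.

On $D\times D^c$ the entries of $H^s$ and $H^{s'}$ add up to 1. For one of these two matrices, call it H, the sum Ω of these entries is at most δ(p−δ)/2. Let ρ ≥ k be its largest eigenvalue. Then
$$k^2\le\sum_{i,j}H_{ij}^2\le\sum_{i,j}H_{ij}\le p^2-\delta(p-\delta).$$
So $\delta p/2\le p^2-k^2\le2pr$, which gives δ ≤ 4r < k.

Let x ≥ 0 be a Perron eigenvector of H with $\sum_ix_i=1$, and put $\beta=\sum_{i\in D}x_i$. The equation ρx = Hx gives $x_i\le1/k$. Summing that equation over $D^c$ and over D yields
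$$(\delta-r)(1-\beta)\le\Omega/k,\qquad (k-\delta)\beta\le\Omega/k.$$
Multiply the first inequality by k−δ and the second by δ−r, and add. We get $(\delta-r)(k-\delta)\le(k-r)\Omega/k$, and therefore
$$\frac{2(\delta-r)}{\delta}\le\frac{(k-r)(p-\delta)}{k(k-\delta)}=1+\frac{r(\delta-r)}{k(k-\delta)}.$$
It follows that
$$\delta-2r\le\frac{\delta r(\delta-r)}{k(k-\delta)}\le\frac{12r^3}{k(k-4r)}<1,$$
a contradiction.

Since $\mathcal F=-\mathcal F$, any two elements of $\mathcal F$ are at distance at most 2r or at least p−2r. If $\mathcal F$ is not empty, fix one element and let $\mathcal F_+$ consist of the elements within distance 2r of it. Then $\mathcal F=\mathcal F_+\cup(-\mathcal F_+)$. Distances within $\mathcal F_+$ are at most 4r < p−2r, hence at most 2r. Kleitman's theorem gives $|\mathcal F|\le2V(p,r)$.

### 5.2 The remaining values of p

Let k, and hence p, be large. Condition (3) then holds whenever $r\le p^{3/5}$, so we assume $r>p^{3/5}$.

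Put $\Lambda=e^{-pJ(t/p)}$, so that $(r/p)^r(k/p)^k=2^{-p}/\Lambda$. The binomial law with parameters p and r/p has its mode at r, where its mass is at least 1/(p+1). Hence

$$2^{-p}\binom pr\ge\frac{\Lambda}{p+1}. \tag{10}$$

Since N ≤ 2p and Δ ≤ p, (8) gives $t'\ge t+\Delta/3$. If $t\Delta\ge12p\log p$, then (9) and (10) give
$$P(\mathcal F)\le4\Lambda/p^2\le2^{-p}\binom pr,$$
which is enough. We are left with

$$r>p^{3/5},\qquad t\ge2,\qquad t\Delta<12p\log p. \tag{11}$$

The next two lemmas, proved in the Appendix, complete the proof. Both hold for p larger than an absolute constant.

**Lemma 2.** *Under (11), if $\Delta>p^{9/10}$, then $|\mathcal F|\le2V(p,r)$.*

**Lemma 3.** *Under (11), if $\Delta\le p^{9/10}$, then $|\mathcal F|\le2V(p,r)$.*

## 6. SHARPNESS FOR THE ℓ₁ NORM

All the lower bounds below are failures of (a). The worst cases are therefore the same whether one asks for (a) alone or for (a) and (b) together.

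**The converse in Theorem 1.** For each s with κ(s) ≥ 1, put $\alpha_s=d_0/\|d_0\|_2^2$. Then $\|\alpha_s\|_2^2\le M$, and $|a_i^T\alpha_s|\le M$ for $i\in S$.

Fix an integer L ≥ N. Using new coordinates for each s, choose unit vectors $u_{s,1},\dots,u_{s,L}$ with mutual inner products −1/(L−1). They sum to zero. Add the unit columns
$$\alpha_s+\sqrt{1-\|\alpha_s\|_2^2}\;u_{s,l},\qquad 1\le l\le L.$$
Two columns of the same group have inner product between −1/(L−1) ≥ −M and M. For two different groups, $|\alpha_s^T\alpha_{s'}|\le M$ by Cauchy–Schwarz. So the bound M is preserved.

The columns of group s have mean $\alpha_s=\bar Az$, where $z=G^{-1}s/\|d_0\|_2^2$ satisfies $s^Tz=1$. Given $X_0$ with signs s, subtract εz on S and give weight ε/L to each column of the group. For small ε > 0 this is another representation of b with the same ℓ₁ norm, so (a) fails.

**Equality in Theorem 3.** The 2k vertices of the simplex have mutual inner products −1/(2k−1), and the kernel of A is spanned by $\mathbf 1$. For small ε,
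$$\|X_0+\varepsilon\mathbf 1\|_1-\|X_0\|_1=\varepsilon\sum_is_i+|\varepsilon|(2k-p).$$
By convexity, (a) fails exactly when $|\sum_is_i|\ge2k-p$. These are the patterns within distance r of $\mathbf 1$ or $-\mathbf 1$, and there are $2V(p,r)$ of them. Adding orthonormal columns in new coordinates gives a support with the same count for every m ≥ 2k.

**Other values of M.** Let W(M,p) be the largest proportion of lost patterns, over all matrices and all supports of size p. Put $k=\lfloor N/2\rfloor$. The simplex with 2k+2 vertices satisfies the bound M. So for $k\ge k_0$ and $k\le p\le2k-1$,
$$2V(p,p-k-1)\le2^p\,W(M,p)\le2V(p,p-k),$$
where V(p,−1) = 0. The usual estimates of binomial tails give two consequences as M → 0.

⋄ If $p/N\to c\in(\frac12,1)$, then $-\frac1p\log W\to J(\frac1c-1)$.

⋄ If $(N-p)/\sqrt p\to\tau>0$, then W tends to the probability that a standard normal variable exceeds τ in absolute value.

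Finally, W = 1 for p ≥ N. The support may then contain a whole simplex with ⌈N⌉ vertices. Its columns are dependent, so (a) fails for all signs.

## 7. CONCLUSIONS

Once the columns in the support and the bound M are given, the inequality $M\|d_0\|_2^2<1$ describes exactly the sign patterns that (LP) and (QP) recover in every admissible matrix. Counting its solutions extends the theorem of (Fuchs, 2003) from p < N/2 to p < N, which is the largest possible range, with no dependence on the dimensions of A.

The count is exact when 1/M is a large odd integer. For other small M it lies between two consecutive binomial sums. The constant $k_0$ produced by the proof is very large, and we do not know whether it is needed. Theorems 1 and 2, and Theorem 3 under (3), do not involve it.

## 8. APPENDIX

Here c denotes positive absolute constants, the constants in O(·) are absolute, and p is large.

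### 8.1 Proof of Lemma 2

We must show that $1-P(\mathcal F)\ge P(|\sum_is_i|<t)$. By (11) we have $t<12p^{1/10}\log p$. Each value of $\sum_is_i$ has probability at most $p^{-1/2}$, so the right side is $O(p^{-2/5}\log p)$. Since t ≥ 2, it suffices to prove

$$P(s^TQs<2)\ge cp^{-1/20}. \tag{12}$$

**The Gaussian case.** Let g be a standard normal vector with law $P_0$, and put $Y=g^TQg$. Let $P_1$ be the centered normal law with covariance $\Sigma=I-K/N$. Since $\Sigma^{-1}=I+Q$,
$$dP_0/dP_1=(\det\Sigma)^{1/2}e^{Y/2}.$$

We have $\Sigma^{1/2}Q\Sigma^{1/2}=K/N$. So under $P_1$ the variable Y has mean $p/N\in(0,1)$ and variance $2\|K\|_F^2/N^2\le2$. Cantelli's inequality gives $P_1(Y\ge3/2)\le8/9$, and Chebyshev's gives $P_1(Y\le-6)\le1/18$. Hence
$$P_0(Y<3/2)\ge\tfrac1{18}e^{-3}(\det\Sigma)^{1/2}.$$

Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of K/N. Their squares sum to at most 1. For j ≥ 2 we thus have $\nu_j\le1/\sqrt2$, and so $\log(1-\nu_j)\ge-\nu_j-4\nu_j^2$. Moreover $\sum_{j\ge2}\nu_j=\Delta/N\le1$ and $1-\nu_1\ge\Delta/2p$. It follows that $\det\Sigma\ge e^{-5}\Delta/2p$, and
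$$P_0(Y<3/2)\ge cp^{-1/20}.$$

**Passing to signs.** We use Lindeberg's replacement method, as in (Mossel et al., 2010). By (8), $|Q_{ij}|\le3/\Delta\le3p^{-9/10}$. Put
$$Z(y)=\mathrm{tr}\,Q+\sum_{i\ne j}Q_{ij}y_iy_j.$$
Then $Z(s)=s^TQs$, and $E|Z(g)-Y|\le(2\sum_iQ_{ii}^2)^{1/2}=O(p^{-2/5})$.

Fix a smooth function ψ with values in [0,1], equal to 1 on (−∞,3/2] and to 0 on [2,∞). Replace the $s_i$ by the $g_i$ one at a time. At step i we have $Z=U+y_iT$, where U and $T=2\sum_{j\ne i}Q_{ij}y_j$ are independent of $y_i$. Here $ET^2\le36p^{-4/5}$ and $ET^4\le3(ET^2)^2$.

The first two moments of $s_i$ and $g_i$ agree. By Taylor's formula, this step changes Eψ(Z) by $O(E|T|^3)=O(p^{-6/5})$. Summing over i,
$$P(s^TQs<2)\ge E\psi(Z(s))\ge P_0(Y<3/2)-O(p^{-1/5}).$$
This proves (12). ∎

### 8.2 Proof of Lemma 3

**Removing the leading eigenvector.** Let $Kv=\lambda v$ with $\|v\|_2^2=\lambda$. Conjugating K by a diagonal sign matrix only permutes the patterns, so we may assume v ≥ 0. Put
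$$K'=K-vv^T,\qquad Q'=K'(NI-K')^{-1},\qquad q(s)=s^TQ's,\qquad \eta=\sqrt{\Delta/p}\le p^{-1/20}.$$

We have $\|K'\|_F^2\le p^2-\lambda^2\le2p\Delta$, so $\|K'\|\le N/2$. Consequently

$$Q=\frac{vv^T}{t+\Delta}+Q',\qquad Q'v=0,\qquad \|Q'\|_F\le3\eta. \tag{13}$$

As in (7), $Q'=K'/N+R$, where R is positive semidefinite and $\mathrm{tr}\,R\le2\|K'\|_F^2/N^2\le4\Delta/p$.

Put $w=\sqrt{\lambda/p}\,v$. Since $\lambda v_i=(Kv)_i\le\sqrt{p\lambda}$, we have $0\le w_i\le1$, and

$$\sum_i(1-w_i)\le\sum_i(1-w_i^2)=p-\lambda^2/p\le2\Delta. \tag{14}$$

**Two bounds on Q′.** Write
$$K'_{ij}=-(1-K_{ij})+(1-w_iw_j)-(v_iv_j-w_iw_j).$$
The three brackets are nonnegative. We bound their sums over i and j.

⋄ By (14), the second sums to at most 4pΔ.

⋄ The third sums to $(\Delta/p)\|v\|_1^2\le p\Delta$.

⋄ For the first, use $1-K_{ij}\le w_iw_j(1-K_{ij})+2(1-w_iw_j)$. Since $\sum_{i,j}w_iw_j(1-K_{ij})=\|w\|_1^2-\lambda\|w\|_2^2\le p\Delta$, it sums to at most 9pΔ.

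Thus $\sum_{i,j}|K'_{ij}|\le14p\Delta$. On the diagonal,
$$\sum_i|K'_{ii}|\le\sum_i(1-w_i^2)+\sum_i(v_i^2-w_i^2)\le3\Delta.$$
Adding the contribution of R, for which $0\le s^TRs\le p\,\mathrm{tr}\,R$, we obtain

$$|q(s)|\le18\Delta\ \text{ for all }s,\qquad \sum_i|Q'_{ii}|\le7\Delta/p\le7\eta. \tag{15}$$

**Reduction to a linear form.** By (13), $s\in\mathcal F$ if and only if

$$(w^Ts)^2\ge(t+\gamma)(t-q(s)),\qquad \gamma=\Delta(2r-\Delta)/p. \tag{16}$$

We have Δ ≤ r. Indeed, if t ≥ p/2 then Δ < 24 log p by (11), and otherwise r > p/4. Hence $\gamma\ge r\eta^2\ge0$. From (15) and (16),

$$|w^Ts|\ge t-\max(q(s),0)\ge t-18\Delta\qquad\text{for }s\in\mathcal F. \tag{17}$$

Two patterns at distance δ satisfy $w^T(s+s')\le2(p-\delta)$. So the set $\{w^Ts>t-1\}$ has diameter at most 2r, and the set $\{w^Ts>t\}$ has diameter at most 2r−1. By Kleitman's theorem their sizes are at most
$$V(p,r)\qquad\text{and}\qquad 2V(p-1,r-1)=V(p,r)-\binom{p-1}r$$
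respectively. If Δ < 1/18, the lemma follows from (17) and the first of these bounds.

Assume now Δ ≥ 1/18, and let $\mathcal E=\{s\in\mathcal F:0\le w^Ts\le t\}$. By the second bound and the symmetry of $\mathcal F$, it is enough to show $|\mathcal E|\le\binom{p-1}r$. Since $\binom{p-1}r\ge\frac12\binom pr$, inequality (10) reduces this to

$$P(\mathcal E)\le\frac{\Lambda}{2(p+1)}. \tag{18}$$

On $\mathcal E$, (16) gives $q(s)\ge t\gamma/(t+\gamma)\ge\frac12\min(t,\gamma)$. Now $t\ge1\ge\eta p^{1/20}$, and
$$\gamma\ge r\eta^2\ge\eta\,p^{3/5}/\sqrt{18p}\ge\eta p^{1/20}.$$
Therefore

$$q(s)\ge\tfrac12\eta p^{1/20}\qquad\text{for }s\in\mathcal E. \tag{19}$$

**Exponential tilting.** Put θ = t/p, and define u by $\tanh u=\theta$. Then $u=\frac12\log(k/r)$ and $\Lambda=e^{-ut}\cosh^pu$. Consider the product law
$$P_u(s)=\prod_i\frac{e^{uw_is_i}}{2\cosh(uw_i)}.$$

By (11), θΔ < 12 log p. Also $u/\theta\le\log p$, because u ≤ 2θ when θ ≤ 1/2, and $u\le\frac12\log p$ in all cases. On $\mathcal E$ we have $w^Ts\ge t-18\Delta$ by (17). Hence

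$$P(\mathcal E)\le\Lambda\,e^{18u\Delta}P_u(\mathcal E)\le\Lambda\,e^{216\log^2p}\,P_u(\mathcal E). \tag{20}$$

Under $P_u$, the mean of $s_i$ is $\tanh(uw_i)$, which lies in $[\theta w_i,\theta]$ by concavity. So we can write $s=\theta w+y+\xi$. The $\xi_i$ are independent, centered and bounded by 2. The vector y is deterministic, and (14) gives $\|y\|_2^2\le2\theta^2\Delta\le24\log p$. Since $Q'w=0$,
$$q(s)=y^TQ'y+2y^TQ'\xi+\xi^TQ'\xi.$$

By (13) and (15), $|y^TQ'y|+|E\,\xi^TQ'\xi|=O(\eta\log p)$. With $\zeta=\eta p^{1/20}/8$, inequality (19) thus implies that on $\mathcal E$
$$|2y^TQ'\xi|>\zeta\qquad\text{or}\qquad|\xi^TQ'\xi-E\,\xi^TQ'\xi|>\zeta.$$

We have $\|Q'y\|_2^2=O(\eta^2\log p)$. By Hoeffding's inequality, the first event has probability at most $2\exp(-cp^{1/10}/\log p)$.

For the second we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). For independent centered variables bounded by 2, it bounds this probability by
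$$2\exp\Big(-c\min\Big(\frac{\zeta^2}{\|Q'\|_F^2},\frac{\zeta}{\|Q'\|}\Big)\Big).$$
By (13), this is at most $2\exp(-cp^{1/20})$.

So $P_u(\mathcal E)\le4\exp(-cp^{1/20})$, and (20) gives (18) for large p. ∎
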